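# Max-Norm Estimates for Non-Monotone Galerkin Complementarity Problems and Their Additive Schwarz Iteration, Uniformly in the Viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the standard Galerkin discretization of obstacle problems for $-\nu\Delta u+H(x,u,\nabla u)$, $0<\nu\le1$, by Lagrange elements of fixed degree on a quasi-uniform periodic mesh. The function $H$ is Lipschitz in $(u,\nabla u)$ and nondecreasing in $u$, and its linearizations have a common positive strict supersolution. The matrices that arise need not be symmetric, positive definite or M-matrices. We assume $h\le\delta\nu$ for a small constant $\delta$. In dimension at most three, for fixed overlapping subdomains with an exterior corkscrew condition, we prove that the damped additive Schwarz iteration converges geometrically in the max-norm from every initial point. The constants are independent of $h$, $\nu$ and the obstacle. In any dimension, for periodic problems with $H=u+H_0(x,\nabla u)$ and Lipschitz data, we prove that the Galerkin solution is within $O(\nu^{1/2})$ of the viscosity solution of the first-order obstacle problem, provided the latter is Lipschitz. Thus $\nu=h/\delta$ gives the Crandall–Lions rate $h^{1/2}$ without monotonicity of the scheme or convexity of $H_0$.

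*Keywords:* additive Schwarz iteration, complementarity problem, max-norm, mesh Péclet number, non-monotone scheme, viscosity solution

## 1. Introduction

We study the finite-dimensional complementarity problem

$$u_j\ge\phi_j,\quad \mathcal A_j(u)-F_j\ge0,\quad (u_j-\phi_j)(\mathcal A_j(u)-F_j)=0\qquad(j\in I), \tag{1.1}$$

where the components $u_j$, $j\notin I$, are prescribed and

$$\mathcal A_j(u)=\int \nu\nabla u\cdot\nabla e_j+H(x,u,\nabla u)\,e_j. \tag{1.2}$$

Here the $e_j$ are nodal finite element basis functions and $u=\sum u_je_j$. If $H$ is affine, (1.1) is the linear complementarity problem (LCP) of a convection–diffusion obstacle problem. Nonlinear $H$ occur in control problems and games with optimal stopping.

For an LCP with an M-matrix, Zeng, Li and Fukushima [19] proved that the additive Schwarz iteration contracts in a weighted max-norm. Their work builds on [8, 10], and the maximum principle approach to Schwarz methods is developed in [15]. This approach needs no symmetry and tolerates strong convection. But Galerkin matrices are generally not M-matrices when the mesh has obtuse angles or the degree exceeds one. The energy approach [2, 17] has no sign condition, but it requires a convex minimization problem. For nonsymmetric linear equations one can treat the convection as a perturbation on a sufficiently fine coarse mesh [5], with constants that deteriorate as $\nu\to0$. None of these theories covers (1.1) when $\nu$ is comparable with the mesh size $h$.

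The same obstruction affects the discretization itself. The convergence theory for viscosity solutions [3, 6] rests on monotone schemes, which Jensen and Smears [9] obtain from linear elements on strictly acute meshes. Results for non-monotone schemes use other structure, such as convexity and semiconcavity [14], a Fourier basis [12], or a filter that keeps the scheme near a monotone one [4]. For the Laplacian, Schatz [18] and Leykekhman and Li [13] proved a maximum principle up to a constant factor on polygons and convex polyhedra, respectively. These results involve neither contact sets nor dominant convection.

Our purpose is to show that a small mesh Péclet number $h/\nu$ can replace the M-matrix property. Under the assumptions of Section 2 and the condition $h\le\delta\nu$, we prove the following.

* For $d\le3$, the scheme of [19], with the same condition on its weights, satisfies $\|u^k-\bar u\|_\infty\le C\gamma^k\|u^0-\bar u\|_\infty$, where $\bar u$ solves (1.1). The constants $C$ and $\gamma<1$ are independent of $h$, $\nu$, $\phi$, $F$ and $u^0$ (Theorem 5.1).
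* For periodic first-order obstacle problems with $H=u+H_0(x,\nabla u)$, Lipschitz data and a Lipschitz solution, (1.1) with $\nu=h/\delta$ converges uniformly with order $h^{1/2}$ (Theorem 4.2).

Both results come from positive, slowly varying solutions of the discrete adjoint equation. When a vector inequality is tested against such a solution, the signs of the individual matrix entries cease to matter. Adjoint solutions are used in a related way in [7, 14]. We also borrow the compactness method of Avellaneda and Lin [1], and the strong and weak norm argument of Lasota and Yorke [11].

Section 2 describes the problem and the iteration. Section 3 constructs the adjoint weights. Section 4 treats stability and convergence of the discretization, and Section 5 bounds the iteration errors.

## 2. Additive Schwarz Iteration Scheme

We use a conforming simplicial mesh of $\mathbb T=R^d/Z^d$. Every simplex has diameter at most $h$ and contains a ball of radius $h/\kappa$. Let $V_h$ be the Lagrange space of degree $r$, with nodes $x_j$, basis $e_j$ and interpolation operator $I_h$. We identify functions in $V_h$ with their nodal vectors. The set $I$ in (1.1) is an arbitrary set of nodes. This includes Dirichlet problems on domains whose mesh is part of such a periodic mesh.

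Fix $L\ge1$ and $W\in C^2(\mathbb T)$ with $W\ge1$ and $\|W\|_{C^2}\le L$. Let $0<\nu\le1$.

**Definition 1** *A pair of measurable functions $(b,c)$ is admissible if*

$$|b|\le L,\qquad 0\le c\le L,\qquad -\nu\Delta W+b\cdot\nabla W+cW\ge1\quad\text{a.e.} \tag{2.1}$$

*We then put $a(v,\psi)=\int\nu\nabla v\cdot\nabla\psi+(b\cdot\nabla v+cv)\psi$, and call $A=(a_{jl})$, $a_{jl}=a(e_l,e_j)$, an admissible matrix.*

Considering (2.1) near a minimum point of $W$ shows that $c$ is not zero a.e.

Throughout, we assume that $H(\cdot,0,0)$ is bounded and measurable, and that for all $u,u'\in V_h$ there is an admissible pair with

$$H(x,u,\nabla u)-H(x,u',\nabla u')=b\cdot\nabla(u-u')+c(u-u'). \tag{2.2}$$

Thus $\mathcal A(u)-\mathcal A(u')=A(u-u')$ for an admissible $A$.

**Remark 1** *If $H=u+H_0(x,p)$ and $H_0$ is $L$-Lipschitz in $p$, then (2.2) holds with $W=1$. Another example is a linear Dirichlet problem on $\Omega\Subset(0,1)^d$ with bounded coefficients, $c\ge0$ and $b_1\ge b_*>0$. Take $W=1+x_1/b_*$ on $\Omega$, and make $c$ large outside $\Omega$, which does not change (1.1). An admissible matrix can be indefinite, since no condition is imposed on $\operatorname{div}b$.*

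Let $D_1,\dots,D_m\subset\mathbb T$ be fixed open sets. We assume that there are $r_0,\beta>0$ with the following two properties.

* Every ball of radius $r_0$ lies in some $D_i$.
* If $x\notin D_i$ and $s\le r_0$, then $B(x,s)\setminus D_i$ contains a ball of radius $\beta s$.

The second is the exterior corkscrew condition. Both hold for every finite cover by Lipschitz open sets.

Put $J_i=\{j\in I:\operatorname{supp}e_j\subset D_i\}$, and let $R_i$ select the components in $J_i$. Choose $\theta_i>0$ with $\sum_{i=1}^m\theta_i\le1$, and any $u^0$ with the prescribed values outside $I$. Step $k$ is as follows.

**Substep 1 (restriction):** For each $i$, find $v^{k,i}$ such that the two vectors

$$v^{k,i}-R_i(\phi-u^k),\qquad R_i\big(\mathcal A(u^k+R_i^Tv^{k,i})-F\big) \tag{2.3}$$

are nonnegative and orthogonal.

**Substep 2 (prolongation):** Form $R_i^Tv^{k,i}$.

**Substep 3 (correction):** Set

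$$u^{k+1}=u^k+\sum_{i=1}^m\theta_iR_i^Tv^{k,i}. \tag{2.4}$$

**Remark 2** *For affine $H$, this is exactly scheme (2.7) of [19].*

Constants $C$ depend only on $d,r,\kappa,L,W$, and in Section 5 also on the $D_i$ and $\theta_i$. We regard functions on $\mathbb T$ as periodic functions on $R^d$. Inverse inequalities and equivalence of norms on a simplex $T$ are used without comment. In particular, for Lipschitz $\eta$, $v\in V_h$ and a fixed $x\in T$, the function $f=I_h(\eta v)-\eta(x)v$ satisfies

$$\|f\|_{L^\infty(T)}+h\|\nabla f\|_{L^\infty(T)}\le Ch\|\nabla\eta\|_{L^\infty(T)}\|v\|_{L^\infty(T)}. \tag{2.5}$$

For smooth $\zeta$ we also use the superapproximation estimate $\|\nabla(I_h(\zeta v)-\zeta v)\|_{L^2(T)}\le C_\zeta h\|v\|_{H^1(T)}$ [16].

## 3. Preliminaries

We begin with an interior estimate.

**Lemma 3.1** *Let $\rho\ge4h$, $f\ge0$ and $u\in V_h$. Suppose that*

$$\Big|\int\nabla u\cdot\nabla v\Big|\le\int f|\nabla v|+\rho^{-1}(f+|\nabla u|)|v|$$

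*for all finite element functions $v$ supported in $B(x_0,\rho)$. Then, for $x,x'\in B(x_0,\rho/2)$,*

$$|u(x)-u(x')|\le C(|x-x'|/\rho)^{1/2}\big(\|u\|_{L^\infty(B(x_0,\rho))}+\rho f\big).$$

**Proof** Let $\Phi(s)$ be the root mean square deviation of $u$ from its mean on $B(x,s)$. We claim that, for a small $\vartheta$ and a large $M$,

$$\Phi(\vartheta s)\le\vartheta^{3/4}\Phi(s)+Msf\qquad(Mh\le s\le\rho/M). \tag{3.1}$$

Suppose this fails along a sequence with $M\to\infty$. Rescale to $s=1$, subtract the mean and normalize $\Phi(1)=1$. Then $h\to0$ and $\rho\to\infty$. Also $f\to0$, since $\Phi(\vartheta)\le\vartheta^{-d/2}$.

Test with $I_h(\zeta^2u)$, where $\zeta$ is a smooth cutoff. Estimate (2.5) and Young's inequality bound $u$ in $H^1(B(x,1/2))$. A subsequence converges there weakly in $H^1$ and strongly in $L^2$. Testing with interpolants of smooth functions shows that the limit is harmonic. Hence $\lim\Phi(\vartheta)\le C_d\vartheta$, which is a contradiction if $C_d\vartheta<\vartheta^{3/4}$.

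Iterating (3.1) gives $\Phi(s)\le C(s/\rho)^{1/2}(\|u\|_{L^\infty(B(x_0,\rho))}+\rho f)$ for $h\le s\le\rho/2$. For $s<h$ the same bound follows from $\Phi(s)\le C(s/h)\Phi(2h)$. Campanato's characterization of Hölder continuity gives the assertion. $\square$

For $0<\rho\le1$, let $g=g_{x_0,\rho}$ be the multiple of $\exp(-\operatorname{dist}(x,x_0)/\rho)$ with $\int_{\mathbb T}g=1$. The next lemma takes the place of the inequality $A^{-1}\ge0$.

**Lemma 3.2** *There is $\Lambda=\Lambda(d,r,\kappa)$ with the following property. Let $\Lambda^2h\le\rho\le1$, $\sigma=\rho/\Lambda$, and*

$$B(v,\psi)=\int(b\cdot\nabla v+cv)\psi+h^d\sum_jc_jv_j\psi_j,$$

*where $|b|\le\nu/\rho$, $0\le c,c_j\le2\nu/\rho^2$, and $c$ is not zero a.e. Then there is a positive $\psi\in V_h$ such that*

$$\nu\int\nabla v\cdot\nabla\psi+B(v,\psi)=\int gv\qquad(v\in V_h), \tag{3.2}$$

$$\psi(x')\le\big(1+(|x-x'|/\sigma)^{1/2}\big)\psi(x)\qquad(|x-x'|\le\sigma), \tag{3.3}$$

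*and $g\le\nu\sigma^{-2}\psi$.*

**Proof** Let $\mathcal C$ be the set of nonnegative $\psi\in V_h$ that satisfy (3.3) and $\int\psi=1$. It is compact and convex, and its members are positive. Put $\lambda(\psi)=B(1,\psi)>0$. For $t\in[0,1]$ define

$$\langle\Psi_t(\psi),v\rangle=\nu\int\nabla v\cdot\nabla\psi+tB(v,\psi)-t\lambda(\psi)\int gv.$$

This functional vanishes on constants, so $\Psi_t$ maps the hyperplane $\{\int\psi=1\}$ into a space of the same dimension. The map $\Psi_0$ is an affine isomorphism. Its zero $\psi=1$ lies in the relative interior of $\mathcal C$.

We claim that, for large $\Lambda$, every zero $\psi\in\mathcal C$ of $\Psi_t$ satisfies

$$\psi(x')\le\big(1+\tfrac12(|x-x'|/\sigma)^{1/2}\big)\psi(x),\qquad t\lambda(\psi)g(x)\le\nu\sigma^{-2}\psi(x) \tag{3.4}$$

for $|x-x'|\le\sigma$. Such a zero is an interior point of $\mathcal C$. Homotopy invariance of the Brouwer degree then gives a zero of $\Psi_1$, and division by $\lambda(\psi)$ proves the lemma.

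Suppose (3.4) fails at points $x_n$ along a sequence with $\Lambda\to\infty$. Put

$$u_n(\xi)=\frac{\psi(x_n+\sigma\xi)}{\psi(x_n)},\qquad \mu_n=\frac{t\lambda(\psi)g(x_n)\sigma^2}{\nu\psi(x_n)}.$$

By (3.3), a subsequence of $u_n$ converges locally uniformly to a positive function $u_\infty$ on $R^d$. In the rescaled equation, the mesh size $h/\sigma$ and all lower-order coefficients tend to zero. The source is $\mu_n(1+o(1))$, locally uniformly.

For $\zeta\in C_c^\infty(R^d)$ we have

$$\int\nabla u_n\cdot\nabla I_h\zeta=-\int u_n\Delta\zeta+o(1),$$

because the oscillation of $u_n$ on each simplex meeting $\operatorname{supp}\zeta$ tends to zero uniformly. Hence $\mu_n$ is bounded, and along a subsequence $-\Delta u_\infty=\mu=\lim\mu_n\ge0$.

The mean of $u_\infty$ over $\partial B(0,s)$ is $1-\mu s^2/(2d)$. Positivity forces $\mu=0$, and Liouville's theorem gives $u_\infty=1$. Now apply Lemma 3.1 to $u_n-1$ on $B(0,4)$, with $f\to0$. It gives $|u_n(\xi)-1|\le o(1)|\xi|^{1/2}$ for $|\xi|\le1$. Thus (3.4) holds at $x_n$ for large $n$, a contradiction. $\square$

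By (3.3), on every simplex,

$$\operatorname{osc}_T\psi+h\|\nabla\psi\|_{L^\infty(T)}\le C(h/\rho)^{1/2}\min_T\psi. \tag{3.5}$$

**Lemma 3.3** *There is a constant $R$ with the following property. Let $A$ be admissible, $Rh\le\rho\le\nu/L$ and $0\le q(x)\le\nu/\rho^2$. Let $\psi$ be given by Lemma 3.2 with coefficients $b$, $c+q$ and $c_j=0$. Then, for every $z\in V_h$,*

$$\int gz^2+\nu\int\psi|\nabla z|^2\le\int q\psi z^2+2\sum_j\psi_jz_j(Az)_j. \tag{3.6}$$

*Moreover, if $\|\tilde W\|_{C^2}\le2L$ and $-\nu\Delta\tilde W+b\cdot\nabla\tilde W+c\tilde W\ge1/2$, then*

$$\frac14\int\psi+\int q\psi\,I_h\tilde W\le\int g\,I_h\tilde W. \tag{3.7}$$

**Proof** The identity $2z_jz_l=z_l^2+z_j^2-(z_j-z_l)^2$ and (3.2) give

$$2\sum_j\psi_jz_j(Az)_j=\int(g-q\psi)I_h(z^2)+\int c\,I_h(\psi z^2)-\sum_{j,l}\psi_ja_{jl}(z_j-z_l)^2.$$

Write $\mathcal D=\nu\int\psi|\nabla z|^2$. We estimate the three terms in turn.

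On $T$ we have $|I_h(z^2)-z^2|\le C(\operatorname{osc}_Tz)^2$, and $g+q\psi\le C\nu\rho^{-2}\psi$. Hence the first term differs from $\int(g-q\psi)z^2$ by at most $CR^{-2}\mathcal D$.

Next, $I_h(\psi z^2)\ge-C\psi(\operatorname{osc}_Tz)^2$ on $T$. Indeed, if $\operatorname{osc}_Tz$ is a sufficiently small fraction of $\max_T|z|$, the interpolant is nonnegative by (3.5). Otherwise the bound is immediate. Thus the second term is at least $-CR^{-2}\mathcal D$.

Split the third term into element contributions. If $\psi_j$ is replaced by $\min_T\psi$, the diffusion contributes exactly $2\nu\min_T\psi\int_T|\nabla z|^2$. By (3.5), the replacement costs at most $CR^{-1/2}\mathcal D$. The lower-order entries are $O(Lh^{d-1})$ and cost at most $CR^{-1}\mathcal D$. This proves (3.6) for large $R$.

Finally, (3.5) and interpolation estimates give $|a(I_h\tilde W-\tilde W,\psi)|\le CR^{-1/2}\int\psi$, while $a(\tilde W,\psi)\ge\frac12\int\psi$. Taking $v=I_h\tilde W$ in (3.2) gives (3.7). $\square$

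## 4. Stability and Convergence of the Discretization

**Theorem 4.1** *There are $\delta,C>0$ such that the following statements hold for $h\le\delta\nu$.*

*(a) Let $A$ be admissible, $z\in V_h$ and $s,f\ge0$. Suppose that at each node either $|z_j|\le s$ or $z_j(Az)_j\le fh^d|z_j|$. Then $\|z\|_\infty\le C(s+f)$.*

*(b) Problem (1.1) has a unique solution. Solutions for two sets of data satisfy*

$$\|u-u'\|_\infty\le C\Big(\max_{j\in I}|\phi_j-\phi_j'|+\max_{j\notin I}|u_j-u_j'|+h^{-d}\max_{j\in I}|F_j-F_j'|\Big). \tag{4.1}$$

**Proof** (a) Apply Lemma 3.3 with $\rho=Rh$ and $x_0$ a maximum point of $|z|$. Take $q=\nu/\rho^2$ on the simplices that have a node with $|z_j|\le s$, and $q=0$ elsewhere. By (3.7), $\int\psi+\int q\psi\le C$. If $R$ is a sufficiently large constant,

$$\int q\psi z^2\le2s^2\int q\psi+\frac\nu2\int\psi|\nabla z|^2.$$

At a node with $|z_j|\le s$ we have $|(Az)_j|\le C\nu h^{d-2}(s+h\max_{\operatorname{supp}e_j}|\nabla z|)$. By Young's inequality, these nodes contribute at most $\frac\nu2\int\psi|\nabla z|^2+Cs^2\int q\psi$ to the last term of (3.6). The other nodes contribute at most $Cf\|z\|_\infty\int\psi$. Therefore

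$$\|z\|_\infty^2\le C\int gz^2\le C(s^2+f\|z\|_\infty),$$

which proves (a).

(b) Put $z=u-u'$, take $A$ from (2.2), and let $s$ be the sum of the first two maxima in (4.1). If $z_j>s$, then $j\in I$ and $u_j>\phi_j$, so $(Az)_j\le F_j-F_j'$. The case $z_j<-s$ is symmetric. Thus (a) gives (4.1) and uniqueness.

For existence, let $v\in R^I$, put $u=\max(v,\phi)$ on $I$ with the prescribed values elsewhere, and define $\Pi(v)=\mathcal A(u)_I+v-u_I$. Then $u$ solves (1.1) with $F=\Pi(v)$. By (4.1) and the Lipschitz continuity of $\mathcal A$, we have $|v-v'|\le C_h|\Pi(v)-\Pi(v')|$. So $\Pi$ is injective with closed image. The image is open by invariance of domain, and hence $\Pi$ is onto. $\square$

In particular, the local problems (2.3) are uniquely solvable.

**Remark 3** *A bound on $h/\nu$ is necessary in Theorem 4.1. Take $d=r=1$, a uniform mesh and $b=c=1$. The conditions $z_0=1$, $z_2=-1$ and $(Az)_1=0$ give $z_1=(2\nu/h+2h/3)^{-1}$.*

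We now regard $\nu$ as an artificial viscosity for the problem

$$\min\{u-\phi,\ u+H_0(x,\nabla u)\}=0\quad\text{on }\mathbb T. \tag{4.2}$$

**Theorem 4.2** *Let $\phi$ be Lipschitz, and suppose that*

$$|H_0(x,p)-H_0(x',p')|\le L|p-p'|+L(1+|p|)|x-x'|.$$

*Let $u^*$ be a Lipschitz viscosity solution of (4.2). Let $\bar u$ solve (1.1) with $H=u+H_0$, $F=0$, $\phi_j=\phi(x_j)$ and $I$ the set of all nodes. There is $\delta=\delta(d,r,\kappa,L)>0$ such that, for $h\le\delta\nu$,*

$$\|\bar u-u^*\|_\infty\le C'\nu^{1/2},$$

*where $C'$ is independent of $h$ and $\nu$. In particular, the error is $O(h^{1/2})$ for $\nu=h/\delta\le1$.*

**Proof** Constants $C'$ may also depend on $u^*$, $\phi$ and $H_0$. Put $\varepsilon=\nu^{1/2}$ and

$$\mathcal P_j(u)=\mathcal A_j(u)-h^d\varepsilon^{-1}(\phi_j-u_j)^+.$$

The added term is nondecreasing in $u_j$. Theorem 4.1(a) therefore gives $|u-u'|\le C_h|\mathcal P(u)-\mathcal P(u')|$. As above, $\mathcal P(\tilde u)=0$ has a solution.

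The vector $\tilde u$ solves (1.1) with the obstacle $\min(\phi_j,\tilde u_j)$. Since $u^*\ge\phi$, estimate (4.1) gives $\|\bar u-\tilde u\|_\infty\le C\|\tilde u-u^*\|_\infty$. It remains to estimate $e=\tilde u-u^*$. Let $\rho=Rh$ with a large constant $R$, and take $\delta$ small enough that $\rho\le\nu/L$.

*Step 1: comparison functions.* Define

$$v^+(x)=\min_y\Big\{u^*(y)+\frac{|x-y|^2}{2\varepsilon}\Big\},\qquad v^-(x)=\max_y\Big\{u^*(y)-\frac{|x-y|^2}{2\varepsilon}\Big\}.$$

These functions are uniformly Lipschitz, and $|v^\pm-u^*|\le C'\varepsilon$. They are semiconcave and semiconvex, respectively. Thus $\mu^\pm=d/\varepsilon\mp\Delta v^\pm$ are nonnegative measures, and $|D^2v^\pm|\le C(\mu^\pm+1/\varepsilon)$.

At a point of differentiability, $\nabla v^+(x)$ is a subgradient of $u^*$ at an extremal point $y$, and $|x-y|\le C'\varepsilon$. Likewise $\nabla v^-(x)$ is a supergradient. With $Q=\{v^-\le\phi+C'\varepsilon\}$, the viscosity inequalities give, almost everywhere,

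$$v^++H_0(x,\nabla v^+)\ge-C'\varepsilon,\qquad v^-+H_0(x,\nabla v^-)\le C'\varepsilon+C'1_Q. \tag{4.3}$$

Let $v_h^\pm$ be the interpolant of a symmetric mollification of $v^\pm$ at scale $h$. This operation preserves affine functions. The Poincaré inequality for functions of bounded variation gives

$$\int_T|\nabla(v_h^\pm-v^\pm)|\le Ch\,|D^2v^\pm|(B_T),$$

where $B_T$ is a ball of radius $3h$ centered in $T$. Also $|v_h^\pm-v^\pm|\le C'h$. For every positive $\psi\in V_h$ satisfying (3.3), we obtain from (3.5)

$$\begin{aligned}
&\pm\Big(\sum_j\psi_j\mathcal A_j(v_h^\pm)-\int\big(v^\pm+H_0(x,\nabla v^\pm)\big)\psi\Big)\\
&\quad\ge\nu\int\psi\,(\mu^\pm-d/\varepsilon)-C(\nu R^{-1/2}+Lh)\int\psi\,(\mu^\pm+1/\varepsilon)-C'h\int\psi\\
&\quad\ge-C'\varepsilon\int\psi.
\end{aligned} \tag{4.4}$$

In the last step, $R$ is so large that the total coefficient of $\mu^\pm$ is nonnegative.

Put $u^\pm=v_h^\pm\pm M\varepsilon$, with $M$ large and independent of $h$ and $\nu$. The penalty vanishes for $u^+$. For $u^-$ it is at least $(M-C')h^d$ at every node of a simplex meeting $Q$. Hence (4.3) and (4.4) imply

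$$\sum_j\psi_j\mathcal P_j(u^+)\ge0\ge\sum_j\psi_j\mathcal P_j(u^-) \tag{4.5}$$

for all such $\psi$.

*Step 2: local averages.* The difference $\mathcal P(u^\pm)-\mathcal P(\tilde u)$ is obtained by applying to $u^\pm-\tilde u$ a form of the kind in (3.2), with $|b|\le L$, $c=1$ and $0\le c_j\le\varepsilon^{-1}\le\nu/\rho^2$. Inserting the corresponding weights in (4.5) gives $\pm\int g(u^\pm-\tilde u)\ge0$. Consequently,

$$\Big|\int g_{x_0,\rho}\,e\Big|\le C'\varepsilon\qquad\text{for every }x_0. \tag{4.6}$$

*Step 3: point values.* We have $(\phi_j-\tilde u_j)^+\le\|e\|_\infty$. So Lemma 3.1 applies to $\tilde u-u^*(x_0)$ on $B(x_0,\nu/L)$, with $f=C'+C\|e\|_\infty/\varepsilon$. It gives

$$|e(x)-e(x_0)|\le(|x-x_0|/\nu)^{1/2}\big(C\|e\|_\infty+C'\nu\big).$$

For $|x-x_0|\ge\nu/(2L)$ this bound is trivial. Integrating against $g_{x_0,\rho}$ and using (4.6), we get

$$\|e\|_\infty\le C'\varepsilon+C(R\delta)^{1/2}\|e\|_\infty.$$

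The assertion follows for small $\delta$. $\square$

## 5. Max-Norm Bounds

In this section $d\le3$. Theorem 4.1 bounds the error of a local solution by $C$ times the current error. Since $C$ may exceed one, this does not give convergence. We will control the error by energy below an intermediate length $\ell$, and by the weights of Section 3 above that length.

Put $\theta_0=1-\sum_{i=1}^m\theta_i$ and $\theta_*=\min_{1\le i\le m}\theta_i$. The following definition collects the properties of the iteration errors that we need.

**Definition 2** *Let $G_j:R\to[0,\infty)$ be convex with $G_j(0)=0$. A chain is a finite sequence $z^k\in V_h$ with $z^{k+1}=\theta_0z^k+\sum_i\theta_iy^{k,i}$, where $y=y^{k,i}\in V_h$ equals $z=z^k$ outside $D_i$ and, for some admissible $A=A^{k,i}$,*

$$(y_j-z_j)(Ay)_j+G_j(y_j)\le G_j(z_j)\quad\text{for all }j, \tag{5.1}$$

$$y_j(Ay)_j+G_j(y_j)\le0\quad\text{if }\operatorname{supp}e_j\subset D_i. \tag{5.2}$$

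Let $h\le\ell\le\min(\nu/L,r_0/4)$. Let $\eta_x$ be a smooth cutoff with values in $[0,1]$, equal to one on $B(x,\ell)$ and supported in $B(x,2\ell)$, with $|\nabla\eta_x|\le C/\ell$. Define

$$U(z)^2=\sup_x\ell^{-d}\int_{B(x,\ell)}|z|^2,\qquad U_1(z)=U(z)+\ell\,U(\nabla z),$$

$$E_x(z)=\ell^{2-d}\Big(\frac12\int\eta_x^2|\nabla z|^2+\frac1\nu\sum_j\eta_x(x_j)^2G_j(z_j)\Big),$$

and put $E=\sup_xE_x$ and $N=(U^2+E)^{1/2}$. Then $U_1\le CN$. Multiplying a chain by $t>0$ and replacing $G_j$ by $t^2G_j(\cdot/t)$ gives another chain and multiplies $N$ by $t$.

Write $\alpha_k=\max\{U(z^k),U(y^{k,1}),\dots,U(y^{k,m})\}$.

**Lemma 5.1** *Every chain satisfies*

$$N(y^{k,i})\le C(N(z^k)+\alpha_k),\qquad E(z^{k+1})\le(1-\theta_*/2)E(z^k)+C\alpha_k^2.$$

**Proof** By (2.5) and $L\le\nu/\ell$, for $v\in V_h$,

$$\ell^{2-d}\Big|\frac1\nu\sum_j\eta_x(x_j)^2v_j(Ay)_j-\int\eta_x^2\nabla y\cdot\nabla v\Big|\le CN(y)U(v).$$

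Take $v=y-z$. Then (5.1) and $2\nabla y\cdot\nabla(y-z)\ge|\nabla y|^2-|\nabla z|^2$ give

$$E_x(y)\le E_x(z)+CN(y)\alpha_k.$$

This implies the first assertion.

For each $x$, some $D_i$ contains $B(x,r_0)$. For that $i$, taking $v=y$ and using (5.2) gives $E_x(y^{k,i})\le CN(y^{k,i})\alpha_k$. Since $E_x$ is convex,

$$E_x(z^{k+1})\le(1-\theta_*)E_x(z^k)+C(N(z^k)+\alpha_k)\alpha_k.$$

Young's inequality gives the second assertion. $\square$

A bound on $U_1$ does not give a pointwise bound that is uniform in $\ell/h$. We follow the large values with an auxiliary linear iteration. For $V\in H^1(\mathbb T)$, let $S_iV\in V+H_0^1(D_i)$ solve $-\ell^2\Delta S_iV+S_iV=0$ in $D_i$. Put $SV=\theta_0V+\sum_i\theta_iS_iV$. These operators preserve nonnegativity.

**Lemma 5.2** *For sufficiently small $\ell$ and all $k$,*

$$U_1(S^kV)+U_1(S_iS^kV)\le C(1-\theta_*/2)^kU_1(V).$$

**Proof** Let $\omega=\exp(-\mu\operatorname{dist}(\cdot,x)/\ell)$ with $0<\mu<1$, and put

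$$\|V\|_x^2=\ell^{-d}\int\omega\,(\ell^2|\nabla V|^2+V^2).$$

For fixed $\mu$, the norm $\sup_x\|\cdot\|_x$ is equivalent to $U_1$, uniformly in $\ell$. Testing the equation with $\omega(S_iV-V)$ gives

$$\|S_iV\|_x\le\frac{1+\mu}{1-\mu}\|V\|_x.$$

Suppose $B(x,r_0)\subset D_i$. Test with $\omega\chi^2S_iV$, where $\chi$ is a cutoff in this ball equal to one on $B(x,r_0/2)$. The contribution of $B(x,r_0/2)$ to $\|S_iV\|_x^2$ is then at most $C\ell\|S_iV\|_x^2$. By the decay of $\omega$, the remaining contribution is $o(1)U_1(S_iV)^2$ as $\ell\to0$.

Hence $S$ has norm at most $(1-\theta_*)\frac{1+\mu}{1-\mu}+o(1)$ with respect to $\sup_x\|\cdot\|_x$. Choose first $\mu$ and then $\ell$ small. $\square$

The next lemma is the main step.

**Lemma 5.3** *Consider a sequence of chains of a fixed length, indexed by $n\to\infty$, with $\ell=nh$ and $n^2h\le\nu$. Suppose that all $N(z^k)$ and $N(y^{k,i})$ are at most one, and that $N(z^0)\to a_0$. Then*

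$$\limsup_{n\to\infty}\alpha_k\le C\gamma_1^ka_0,$$

*where $C$ and $\gamma_1<1$ do not depend on the sequence or on the length.*

**Proof** Choose nonnegative $\chi_i\in C_c^\infty(D_i)$ with $\sum\chi_i>0$. Take them so small in $C^2$ that $W_i=W-\chi_i\ge1/2$ satisfies the hypotheses of (3.7) for every admissible pair. Then

$$\gamma_0=\max_x\Big(\theta_0+\sum_i\theta_i(W_i/W)^{1/2}\Big)<1.$$

Put $V^k=S^k|z^0|$. By Lemma 5.2, the upper limits of $U_1(V^k)$ and $U_1(S_iV^k)$ are at most $v_k=C(1-\theta_*/2)^ka_0$.

Given any subsequence and any points $x_n$, change variables by $x=x_n+\ell\xi$. Along a further subsequence, $x_n\to x_\infty$, and all the functions $z^k,y^{k,i},V^k,S_iV^k$ converge weakly in $H^1_{\rm loc}(R^d)$ and strongly in $L^2_{\rm loc}$. The rescaled distances to $\mathbb T\setminus D_i$ converge locally uniformly, possibly to $+\infty$. We call the result a *limit*, and put $w=W(x_\infty)^{1/2}$ and $w_i=W_i(x_\infty)^{1/2}$. For each of these functions, $\limsup U$ is the supremum over all limits of its $L^2(B(0,1))$ norm.

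Write $Z^k$ and $V^k_\infty$ for the limits of $z^k$ and $V^k$. We show by induction that every limit satisfies

$$|Z^k|\le V^k_\infty+s_kw,\qquad\text{where}\quad s_0=0,\quad s_{k+1}=\gamma_0(s_k+Cv_k). \tag{5.3}$$

This is clear for $k=0$. Assume it for $k$ and fix $i$. Write $y=y^{k,i}$, $A=A^{k,i}$, $s=s_k$ and $v=v_k$. Let $Y$ and $\hat V$ be the limits of $y$ and $S_iV^k$. Put $d_n=\operatorname{dist}(\cdot,\mathbb T\setminus D_i)/\ell$. Its limit $d_\infty$ is the distance to a closed, possibly empty, set $\Gamma$. We shall prove that every limit satisfies

$$|Y|\le\hat V+(s+Cv)w_i. \tag{5.4}$$

*Step 1: $|Y|$ is subharmonic outside $\Gamma$.* Let $0\le\zeta\in C_c^\infty(R^d\setminus\Gamma)$. By (5.2), $a(y,I_h(\zeta y))\le0$ for large $n$. After rescaling, the mesh size and the lower-order coefficients are $O(1/n)$. Superapproximation and weak lower semicontinuity give

$$\int\zeta|\nabla Y|^2+Y\nabla Y\cdot\nabla\zeta\le0.$$

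Thus $Y^2$ is subharmonic, and so locally bounded, outside $\Gamma$. By approximation we may replace $\zeta$ by $\zeta(Y^2+\epsilon)^{-1/2}$. This gives $\int\nabla(Y^2+\epsilon)^{1/2}\cdot\nabla\zeta\le0$. Let $\epsilon\to0$.

*Step 2: the estimate near $\Gamma$.* Put $P=(|Y|-\hat V-sw)^+$. Outside $D_i$ we have $y=z^k$ and $S_iV^k=V^k$. By (5.3) and the corkscrew condition, every ball $B(\xi,\tau)$ with $\xi\in\Gamma$ therefore contains a ball of radius $\beta\tau$ on which $P=0$.

A compactly supported $f\in H^1(R^d)$ that vanishes on these balls belongs to $H_0^1(R^d\setminus\Gamma)$. Indeed, $f$ vanishes at its Lebesgue points in $\Gamma$, so $\nabla f=0$ a.e. on $\Gamma$. Poincaré's inequality then gives $\int_{d_\infty<\tau}f^2=o(\tau^2)$, and we may cut $f$ off near $\Gamma$.

Outside $\Gamma$ we have $\Delta\hat V=\hat V$, and hence $-\Delta(|Y|-\hat V)\le\hat V$. Test this with $f=\zeta\min(P/\epsilon,1)$, where $0\le\zeta\in C_c^\infty(R^d)$, and let $\epsilon\to0$. We obtain $-\Delta P\le\hat V$ on all of $R^d$. Since $d\le3$, the fundamental solution is locally square integrable. Thus

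$$P(\xi)\le\frac1{|B(\xi,4)|}\int_{B(\xi,4)}P+Cv\quad\text{a.e.} \tag{5.5}$$

In particular, the number

$$M=\sup_{\text{limits}}\ \operatorname*{ess\,sup}\ (|Y|-\hat V)/w_i$$

is finite. If $M\le s$, then (5.4) holds. So assume $M>s$.

If $\Gamma\ne\emptyset$, then $x_\infty\notin D_i$ and $w_i=w$. Hence $P\le(M-s)w$. Where $d_\infty(\xi)\le3$, the function $P$ vanishes on a fraction at least $\beta'=(\beta/4)^d$ of $B(\xi,4)$. Moreover, $\hat V\le Cv$ where $d_\infty\ge1$, since $\hat V$ is subharmonic outside $\Gamma$. With

$$t=M-\beta'(M-s)+Cv,$$

inequality (5.5) therefore gives

$$|Y|-\hat V\le tw_i\ \text{ on }\{d_\infty\le3\},\qquad |Y|\le tw_i\ \text{ on }\{1\le d_\infty\le3\}. \tag{5.6}$$

*Step 3: the estimate away from $\Gamma$.* We now carry the second bound in (5.6) through the whole subdomain without losing a constant factor.

Let $\Sigma=\{1<d_n<3\}\subset\mathbb T$. Choose a smooth $\eta$ with values in $[0,1]$, equal to zero where $d_n\le3/2$ and to one where $d_n\ge5/2$, such that $\ell|\nabla\eta|+\ell^2|D^2\eta|\le C$. Put $\hat y=I_h(\eta y)$. Fix $\tau\in(0,1)$ and $\xi_0\in R^d$. For large $n$, apply Lemma 3.3 with

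$$\rho=\tau\ell,\qquad q=\nu\rho^{-2}1_{\{d_n<3\}},\qquad x_0=x_n+\ell\xi_0.$$

The Laplace stiffness matrix annihilates affine functions locally, so $\int\nabla I_h\eta\cdot\nabla e_j=O(h^d\ell^{-2})$. Consequently,

$$|(A\hat y)_j-\eta_j(Ay)_j|=\Big|\sum_la_{jl}(\eta_l-\eta_j)y_l\Big|\le C\nu h^d\max_{\operatorname{supp}e_j}\big(\ell^{-2}|y|+\ell^{-1}|\nabla y|\big).$$

The left side vanishes unless $\operatorname{supp}e_j\subset\Sigma$. By (2.5), $\eta_j|\nabla y|\le|\nabla\hat y|+C\ell^{-1}\max_T|y|$ on each simplex $T$ containing $x_j$. Together with (5.2) and Young's inequality, this yields

$$2\sum_j\psi_j\hat y_j(A\hat y)_j\le\nu\int\psi|\nabla\hat y|^2+C\nu\ell^{-2}\int_\Sigma\psi y^2.$$

Inserting this in (3.6), and using (2.5) and (3.5), we get

$$\int g\hat y^2\le(1+C\tau^2+o(1))\int_\Sigma q\psi y^2. \tag{5.7}$$

Since (5.6) holds for every limit, the averages of $(y^2-t^2W_i)^+1_\Sigma$ over balls of radius $\ell$ tend to zero uniformly. Each such ball that meets $\Sigma$ is within distance $4\ell$ of a ball of radius $\beta\ell$ on which $q=\nu\rho^{-2}$. Over these distances $\psi$ varies by a factor bounded in terms of $\tau$, by (3.3). Also $\int q\psi\le C$ by (3.7). It follows, using (3.7) once more, that

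$$\int_\Sigma q\psi y^2\le t^2\int q\psi W_i+o(1)\le t^2\int gW_i+o(1).$$

Passing to the limit in (5.7) gives

$$\int_{\{d_\infty>5/2\}}g_\tau(\xi-\xi_0)Y(\xi)^2\,d\xi\le(1+C\tau^2)t^2w_i^2,$$

where $g_\tau$ is the probability density proportional to $e^{-|\xi|/\tau}$. Letting $\tau\to0$ shows that $|Y|\le tw_i$ a.e. on $\{d_\infty>5/2\}$. This includes the limits with $\Gamma=\emptyset$.

*Step 4: conclusion.* Step 3 and (5.6) give $M\le t$, that is, $\beta'(M-s)\le Cv$. This proves (5.4). Taking the convex combination with the weights $\theta_0,\dots,\theta_m$ proves (5.3) for $k+1$.

The recursion gives $s_k\le C\gamma_1^ka_0$ for any fixed $\gamma_1$ with $\max(\gamma_0,1-\theta_*/2)<\gamma_1<1$. The assertion follows from (5.3) and (5.4). $\square$

**Lemma 5.4** *There are constants $K$, $C$ and $\gamma<1$ such that, if $\ell=Kh$ and $K^2h\le\nu$, every chain satisfies $N(z^k)\le C\gamma^kN(z^0)$.*

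**Proof** For a sequence as in Lemma 5.3, Lemmas 5.1 and 5.3 give

$$\limsup N(z^k)\le C_*\gamma_*^ka_0,\qquad\limsup N(y^{k,i})\le C_*\gamma_*^ka_0, \tag{5.8}$$

with $C_*$ and $\gamma_*<1$ independent of the length. Choose $k_0$ with $2C_*\gamma_*^{k_0}\le1/2$. We claim that, for some large $K$, every chain satisfies

$$N(z^k)\le2C_*\gamma_*^kN(z^0)\qquad(k\le k_0). \tag{5.9}$$

Otherwise there are counterexamples with $K=n\to\infty$, and we may assume that they all fail at the same last index. Scale each chain so that the largest of its values $N(z^k)$, $N(y^{k,i})$ is one. Pass to a subsequence with $N(z^0)\to a_0$. Then (5.8) implies $a_0\ge1/C_*>0$, and therefore contradicts the failure of (5.9).

Applying (5.9) to consecutive blocks of $k_0$ steps proves the lemma with $\gamma=2^{-1/k_0}$. $\square$

We can now bound the iteration errors.

**Theorem 5.1** *Let $d\le3$, and let the mesh, the function $H$, the subdomains and the weights satisfy the assumptions of Section 2. There are $\delta>0$, $C>0$ and $\gamma\in(0,1)$ such that, whenever $h\le\delta\nu$, the iteration (2.3)–(2.4) is well defined and*

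$$\|u^k-\bar u\|_\infty\le C\gamma^k\|u^0-\bar u\|_\infty\qquad(k\ge0),$$

*where $\bar u$ is the solution of (1.1). The constants depend only on $d,r,\kappa,L,W$, the $D_i$ and the $\theta_i$. In particular, they are independent of $h,\nu,I,\phi,F$ and $u^0$.*

**Proof** Fix $K$ as in Lemma 5.4, and take $\delta\le K^{-2}$ small enough for Theorem 4.1. Put

$$z^k=u^k-\bar u,\qquad y^{k,i}=z^k+R_i^Tv^{k,i},\qquad\lambda=\mathcal A(\bar u)-F.$$

Choose admissible matrices with $A^{k,i}y^{k,i}=\mathcal A(\bar u+y^{k,i})-\mathcal A(\bar u)$.

For $j\in I$, let $\tilde G_j(t)=\lambda_jt$ if $t\ge\phi_j-\bar u_j$, and $\tilde G_j(t)=+\infty$ otherwise. By complementarity, $\tilde G_j\ge0$ and $\tilde G_j(0)=0$. Problem (2.3) says that

$$-(A^{k,i}y^{k,i})_j\in\partial\tilde G_j(y_j^{k,i})\qquad(j\in J_i). \tag{5.10}$$

In particular, $y_j^{k,i}(A^{k,i}y^{k,i})_j\le0$ on $J_i$. Theorem 4.1(a) gives $\|y^{k,i}\|_\infty\le C\|z^k\|_\infty$, and hence

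$$|(A^{k,i}y^{k,i})_j|\le C_1\nu h^{d-2}\|z^k\|_\infty. \tag{5.11}$$

The values $\tilde G_j(z_j^0)$ are not controlled by $\epsilon_0=\|z^0\|_\infty$, so we truncate the slopes. For a constant $M$ to be chosen, put

$$\Theta=M\nu h^{d-2}\epsilon_0,\qquad G_j(t)=\inf_s\{\tilde G_j(s)+\Theta|t-s|\}\quad(j\in I),$$

and put $G_j=0$ for $j\notin I$. Then $G_j$ is convex and $0\le G_j(t)\le\Theta|t|$. Every subgradient of $\tilde G_j$ of modulus at most $\Theta$ is a subgradient of $G_j$ at the same point. Since $K$ is fixed,

$$N(z^0)\le C(1+M)^{1/2}\epsilon_0,\qquad\|z\|_\infty\le CU(z)\quad(z\in V_h).$$

Suppose that $z^0,\dots,z^k$ is a chain for these $G_j$, which is trivially true for $k=0$. Lemma 5.4 gives

$$\|z^k\|_\infty\le C_2(1+M)^{1/2}\gamma^k\epsilon_0, \tag{5.12}$$

where $C_2$ does not depend on $M$. Choose $M$ with $C_1C_2(1+M)^{1/2}\le M$.

By (5.11) and (5.12), inclusion (5.10) then holds at step $k$ with $G_j$ in place of $\tilde G_j$. This gives (5.1) and (5.2) on $J_i$. Outside $J_i$ we have $y_j^{k,i}=z_j^k$, and outside $I$ both vanish, so the remaining inequalities are trivial. Thus the chain extends to $z^{k+1}$. By induction, (5.12) holds for all $k$. $\square$

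## 6. Conclusion

For the Galerkin problems considered here, a small mesh Péclet number gives two results that are usually derived from the M-matrix property. In dimension at most three, the additive Schwarz iteration converges globally in the max-norm, uniformly in the mesh size and the viscosity. For periodic first-order obstacle problems with Lipschitz data and solution, the discretization with $\nu=h/\delta$ converges with order $h^{1/2}$, also for nonconvex Hamiltonians.

The constant $\delta$ comes from compactness arguments and is not explicit. Unlike the M-matrix theorem of [19], Theorem 5.1 has a prefactor $C$ and a geometric condition on the subdomains, and it does not assert that the iterates are monotone. Graded meshes and coarse spaces are not treated.

## References

[1] M. Avellaneda and F.-H. Lin, Compactness methods in the theory of homogenization, *Comm. Pure Appl. Math.* **40** (1987) 803–847.

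[2] L. Badea, X.-C. Tai and J. Wang, Convergence rate analysis of a multiplicative Schwarz method for variational inequalities, *SIAM J. Numer. Anal.* **41** (2003) 1052–1073.

[3] G. Barles and P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, *Asymptotic Anal.* **4** (1991) 271–283.

[4] O. Bokanowski, M. Falcone and S. Sahu, An efficient filtered scheme for some first order time-dependent Hamilton–Jacobi equations, *SIAM J. Sci. Comput.* **38** (2016) A171–A195.

[5] X.-C. Cai and O. B. Widlund, Domain decomposition algorithms for indefinite elliptic problems, *SIAM J. Sci. Statist. Comput.* **13** (1992) 243–258.

[6] M. G. Crandall and P.-L. Lions, Two approximations of solutions of Hamilton–Jacobi equations, *Math. Comp.* **43** (1984) 1–19.

[7] L. C. Evans, Adjoint and compensated compactness methods for Hamilton–Jacobi PDE, *Arch. Ration. Mech. Anal.* **197** (2010) 1053–1088.

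[8] A. Frommer and D. B. Szyld, Weighted max norms, splittings, and overlapping additive Schwarz iterations, *Numer. Math.* **83** (1999) 259–278.

[9] M. Jensen and I. Smears, On the convergence of finite element methods for Hamilton–Jacobi–Bellman equations, *SIAM J. Numer. Anal.* **51** (2013) 137–162.

[10] Y. Kuznetsov, P. Neittaanmäki and P. Tarvainen, Schwarz methods for obstacle problems with convection-diffusion operators, in: *Domain Decomposition Methods in Scientific and Engineering Computing* (AMS, Providence, 1995).

[11] A. Lasota and J. A. Yorke, On the existence of invariant measures for piecewise monotonic transformations, *Trans. Amer. Math. Soc.* **186** (1973) 481–488.

[12] O. Lepsky, Spectral viscosity approximations to Hamilton–Jacobi solutions, *SIAM J. Numer. Anal.* **38** (2000) 1439–1453.

[13] D. Leykekhman and B. Li, Weak discrete maximum principle of finite element methods in convex polyhedra, *Math. Comp.* **90** (2021) 1–18.

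[14] C.-T. Lin and E. Tadmor, $L^1$-stability and error estimates for approximate Hamilton–Jacobi solutions, *Numer. Math.* **87** (2001) 701–735.

[15] P.-L. Lions, On the Schwarz alternating method II, in: *Domain Decomposition Methods* (SIAM, Philadelphia, 1989) 47–70.

[16] J. A. Nitsche and A. H. Schatz, Interior estimates for Ritz–Galerkin methods, *Math. Comp.* **28** (1974) 937–958.

[17] J. Park, Additive Schwarz methods for convex optimization as gradient methods, *SIAM J. Numer. Anal.* **58** (2020) 1495–1530.

[18] A. H. Schatz, A weak discrete maximum principle and stability of the finite element method in $L_\infty$ on plane polygonal domains. I, *Math. Comp.* **34** (1980) 77–91.

[19] J.-P. Zeng, D.-H. Li and M. Fukushima, Weighted max-norm estimate of additive Schwarz iteration scheme for solving linear complementarity problems, *J. Comput. Appl. Math.* **131** (2001) 1–14.
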